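# BLOCK-DIAGONAL STRUCTURE RECOVERY WHEN SAMPLES ARRIVE LATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The affinity matrix of an ordered dataset is block diagonal only if the samples are recorded in the order in which they were produced. We study the Gaussian block-diagonal model when each sample is recorded after a random delay, so that many blocks are interleaved. For every bounded delay distribution and sufficiently large blocks, we give an explicit signal-to-noise level $\Lambda$. Above a constant multiple of $\Lambda$, a polynomial-time algorithm recovers all blocks exactly. Below a smaller multiple, low-degree polynomials fail on every block, provided $\Lambda$ is more than logarithmic in the sample size. The level depends on whether the beginning of the stream was recorded, however long the stream is. For delays uniform over $q$ time slots, it is of order $q/\ln q$ with the beginning and $q$ without it, apart from an additive logarithm. In general, the beginning can lower the level to the order of its square root, and no further.

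## 1 INTRODUCTION

Video, motion and sensor data come with an order, and their clusters usually occupy consecutive positions. Block-diagonal structure learning (Anonymous) exploits this by cutting the affinity matrix into contiguous blocks. Its analysis takes the weights to be Gaussian, with mean $\mu$ inside a block, mean zero outside, and variance $\sigma^2$. It also takes the order to be exact. When samples pass through a queue or a network, however, some arrive late and the clusters are no longer contiguous. We ask how much the order is still worth.

Write $\lambda=n\mu^2/\sigma^2$ for blocks of size $n$. For $q$ unordered blocks and $N$ samples, Chen & Xu (2016) obtain exact recovery at $\lambda\gtrsim\ln N$ by exhaustive search and at $\lambda\gtrsim q+\ln N$ in polynomial time. Ailon et al. (2015) show that removing large clusters exposes smaller ones. Kanade et al. (2014) show that a few revealed labels lower the efficient threshold of a sparse model with many clusters. Kudekar et al. (2011) analyze codes in which decoding spreads from a boundary, and Barbier et al. (2016) apply this idea of spatial coupling to rank-one matrices. For lower bounds, Sohn & Wein (2025) and Chin et al. (2025) obtain sharp low-degree thresholds for identically distributed labels. In our problem the blocks have equal expected sizes, no labels are supplied, and the label distribution varies from sample to sample.

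**Definition 1.1 (Delayed Block Model).** Let $f=(f_0,\dots,f_{q-1})$ be a probability vector, and let $n\ge1$ and $K\ge q$ be integers. For each $k\ge1$, block $B_k$ has a Poisson$(n)$ number of samples. A sample $u\in B_k$ has the hidden label $z_u=k$ and the timestamp $k+\Delta_u+\xi_u$, where $\Delta_u\sim f$ and $\xi_u$ is uniform on $[0,1)$. All these variables are independent. Given them, the weights $w_{uv}=w_{vu}$, $u\ne v$, are independent with law $\mathcal N(\mu\mathbf 1[z_u=z_v],\sigma^2)$, where $\mu>0$. Slot $t$ is the interval $[t,t+1)$. We observe the timestamps and weights of one of two recordings.

- The *full recording* consists of slots $1,\dots,K+q-1$. Its targets are $B_1,\dots,B_K$.
- The *clipped recording* omits the first $q-1$ slots. Its targets are $B_q,\dots,B_K$.

Every target block is completely recorded. We put $N=n(K+q)$ and $L=\ln N$, and assume throughout that
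$$n\ge C_0q^2L^2 \tag{1}$$
for a large absolute constant $C_0$. Our contributions are the following.

1) We give a polynomial-time algorithm for exact recovery at $\lambda\gtrsim\Lambda$, where $\Lambda$ is the explicit quantity in (3). The constant does not depend on $f$.

2) We prove a low-degree lower bound at $\lambda\lesssim\Lambda$. It follows from an inequality that allows any number of blocks and a different, arbitrary prior for each sample.

3) We show that $\Lambda_{\rm full}\le\Lambda_{\rm clip}\le4\Lambda_{\rm full}^2$, and that both extremes occur up to constants. Exhaustive search needs only $\lambda\gtrsim L$ in either recording.

## 2 REVIEW OF GAUSSIAN MATRICES AND LOW-DEGREE ESTIMATORS

A GOE matrix $Z$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. In dimension $m$,
$$\mathbb P(\|Z\|\ge3\sqrt m)\le2e^{-m/4}$$
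(Davidson & Szarek, 2001). A function of $Z$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/4}$.

Let $X_{uv}=\mathbf 1[z_u=z_v]$. The diagonal of $X$ is known, so we may simulate the missing diagonal weights and assume that we observe $\mu X+\sigma Z$. We then use Gaussian cloning (Brennan et al., 2018). Append four independent copies of $\sigma Z$, and mix the five matrices by an orthogonal matrix whose first column has all entries $1/\sqrt5$. This gives five observations with independent noise and parameter $\lambda/5$. Adding more noise lowers this parameter to any desired value.

A degree-$D$ estimator is a polynomial of degree at most $D$ in the weights. Its coefficients may depend arbitrarily on the timestamps. Failure of such estimators is a standard form of evidence for computational hardness (Schramm & Wein, 2022). It does not rule out all polynomial-time algorithms.

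## 3 BLOCK RECOVERY UNDER DELAYS

Let $F_j=f_0+\dots+f_j$, with $F_j=1$ for $j\ge q$. Summing over the indices with $f_j>0$, define
$$\Psi_{\rm full}(x)=\sum_jf_j\min\Big\{1,\frac{e^xf_j}{F_j}\Big\},\qquad \Psi_{\rm clip}(x)=\sum_jf_j\min\{1,e^xf_j\}, \tag{2}$$
and, for either recording,
$$\Lambda=\max_{1\le x\le L}\frac{x}{\Psi(x)}. \tag{3}$$
Since $1/q\le\sum_jf_j^2\le\Psi\le1$, we have $L\le\Lambda\le qL$.

These formulas have an informal reading. In the clipped recording, $B_k$ supplies a fraction $f_j$ of slot $k+j$. In the full recording, the first block has no predecessors and supplies the larger fraction $f_j/F_j$. Once it is removed, the second block is in the same position. A membership test with signal-to-noise ratio $x$ raises these fractions by a factor of about $e^x$, which allows a new test with ratio about $\lambda\Psi(x)$. Recovery should continue as long as this exceeds $x$. This is the state-evolution picture for a single hidden submatrix (Deshpande & Montanari, 2015; Hajek et al., 2018). Here we must also control neighboring blocks, which can pass the same tests as $B_k$.

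### 3.1 Layered Peeling

The algorithm knows $f,n,\mu,\sigma$. Set
$$\Gamma=10^7,\qquad\kappa=e^{-\Gamma}/12,$$
and let $C$ be a sufficiently large absolute constant, chosen before $C_0$. Suppose that $\lambda\ge5C\Lambda$. By Section 2, after redefining $\mu$ and $\lambda$, we have matrices $Y_i=\mu X+Z_i$, $1\le i\le5$, with independent GOE noise and $\lambda=n\mu^2=C\Lambda$.

Stage $k$ looks for $B=B_k$ among the *active* samples. These are all recorded samples except, in the full recording, those in the blocks already found. Measure time from $k$. On $[0,q)$, the timestamps of $B$ have intensity $nf(t)$, where $f(t)=f_{\lfloor t\rfloor}$. With the correct blocks removed, the active samples have intensity $n\nu(t)$. Here $\nu(t)=F_{\lfloor t\rfloor}$ in the full recording and $\nu(t)=1$ in the clipped one.

**Layers.** Order the set $\{f>0\}$ by decreasing $f/\nu$, breaking ties by time. Choose the integer $G$ with $\lambda2^{-G}\in[C/4,C/2)$. For $0\le g\le G$, let $J_g$ be the initial segment with $\int_{J_g}f=2^{g-G}$. For $g\ge1$, layer $U_g$ consists of the active samples with timestamps in $J_g\setminus J_{g-1}$. Put
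$$s_g=n2^{g-1-G},\qquad m_g=n\int_{J_g\setminus J_{g-1}}\nu,\qquad a_g=\mu^2s_g,\qquad b_g=\frac{a_gs_g}{m_g}.$$
Thus $s_g=\mathbb E|U_g\cap B|$, $m_g=\mathbb E|U_g|$, and $a_1\in[C/4,C/2)$.

**Schedule.** Start from $x_1=0$ and let $r_g=\kappa b_ge^{x_g/512}$. Call layer $g$ *spectral* if $r_g\ge\Gamma$, and set
$$M_g=\begin{cases}4s_g&\text{if $g$ is spectral,}\\ a_gs_g/r_g&\text{otherwise,}\end{cases}\qquad x_{g+1}=x_g+\frac{a_gs_g}{M_g}. \tag{4}$$
The schedule is deterministic. Let $g^*$ be the first spectral layer with $a_{g^*}>CL/8$. Lemma A.2 shows that it exists.

**Completion.** From a set $T$ and a number $s$, form
$$S=\{v\text{ active}:(Y_4\mathbf 1_T)_v\ge\mu s/6\}.$$
Accept $S$ if all of the following hold:

- $|S|\ge(1-\eta)n$, where $\eta=1/(100q)$;
- its mean timestamp is within $1/2$ of the expected timestamp of a sample of $B_k$;
- $(Y_5\mathbf 1_S)_v/|S|$ is at least $3\mu/4$ for all $v\in S$ and at most $\mu/4$ for all other active $v$.

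> **Algorithm 1 Layered Peeling**
>
> **For** each target index $k$, in increasing order:
>
> 1. Set $\theta=0$, a vector indexed by the active samples.
> 2. **For** $g=1,\dots,g^*$:
>    - Let $V_g=\{v\in U_g:(Y_1\theta)_v\ge x_g/8\}$.
>    - Abandon the branch if $|V_g|>a_gs_g/\min\{\Gamma,r_g\}$.
>    - If $g$ is spectral, branch over the sets $T_g\subseteq V_g$ listed by Lemma A.3 with $s=s_g$. Otherwise let $T_g=V_g$.
>    - Set $\theta_u=\mu s_g/M_g$ for $u\in T_g$.
> 3. On each branch, apply completion to $(T_{g^*},s_{g^*})$. Output an accepted set, or report failure if there is none. In the full recording, deactivate the output set.

Repeated filtering with fresh randomness follows Dekel et al. (2014). The spectral step projects independent columns onto a leading eigenspace, as in McSherry (2001). Our layers are chosen so that no competing block is much larger than $B$ in any of them.

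**Theorem 3.1.** In either recording, each of the following holds with probability at least $1-1/N$.

1) If $n\mu^2/\sigma^2\ge5C\Lambda$, Algorithm 1 outputs every target block exactly, in time polynomial in $N$.

2) If $n\mu^2/\sigma^2\ge5CL$, an exhaustive search outputs every target block exactly.

*Proof.* See Appendix A. □

Part 2 is of the type known from Chen & Xu (2016) and is included for comparison.

### 3.2 Low-Degree Lower Bound

We first state a bound that does not refer to delays.

**Theorem 3.2.** Let finitely many labels $z_u\sim p_u$ be independent, with values in a finite set. Let $Y_{uv}=\mu\mathbf 1[z_u=z_v]+Z_{uv}$ for $u<v$, with independent standard Gaussian noise. Fix $x>0$ and put $\psi(p)=p\min\{1,e^xp\}$. Suppose that
$$4\mu^2D+2(e^{4\mu^2}-1)\max_k\sum_u\psi(p_u(k))\le x. \tag{5}$$
Then every polynomial $h$ of degree at most $D$ satisfies
$$\mathbb E[h(Y)\mid z_r=k]^2\le e^x\,\mathbb E[h(Y)^2]\qquad\text{whenever }p_r(k)>0.$$

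*Proof.* See Appendix B. □

**Corollary 3.2.1.** In either recording, suppose that $\lambda\le\Lambda/64$ and $1\le D\le n/(8\lambda)$. With probability at least $1-1/N$ over the timestamps, every target $B_k$ and every family of degree-$D$ estimators $(h_u)$ satisfy
$$\sum_u\mathbb E\big[(h_u-\mathbf 1[u\in B_k])^2\ \big|\ \text{timestamps}\big]\ge\Big(1-\frac{3L}{\Lambda}\Big)n.$$

*Proof.* See Appendix B. □

The estimator $h_u=0$ has expected error $n$. Hence, when $\Lambda\gg L$, these polynomials gain only a vanishing fraction on any target, including the first one, from which peeling would start. By (1), the degree range always includes $D\le\sqrt n$. When $\Lambda=O(L)$, the two parts of Theorem 3.1 already agree up to a constant.

## 4 COMPARISON OF THE TWO RECORDINGS

**Theorem 4.1.** For every $f$,
$$\Lambda_{\rm full}\le\Lambda_{\rm clip}\le4\Lambda_{\rm full}^2.$$
If $q\ge2$ and $F_{j-1}=(j/q)^\gamma$ for $1\le j\le q$, then $\Lambda$ is of the order of $L$ plus the entry in Table 1, with constants depending only on $\gamma>0$.

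*Proof.* See Appendix C. □

| Delay exponent | Full recording | Clipped recording |
|---|---|---|
| $0<\gamma<1/2$ | $q^\gamma$ | $q^{2\gamma}$ |
| $\gamma=1/2$ | $\sqrt q$ | $q/\ln q$ |
| $1/2<\gamma<1$ | $q^\gamma$ | $q$ |
| $\gamma=1$ (uniform) | $q/\ln q$ | $q$ |
| $\gamma>1$ | $q$ | $q$ |

Table 1: Order of $\Lambda$, apart from the additive term $L$.

We make three observations for the regime in which the entries dominate $L$.

1) With uniform delays, the clipped recording has the same level as $q$ unordered blocks. In the full recording, the $j$-th remaining slot contains only $j$ blocks. The sum $\sum_j1/j$ gives the gain of $\ln q$.

2) For $\gamma<1/2$, deleting the first $q-1$ slots squares the level. This affects every target, although (1) allows the deleted slots to be a negligible part of the data.

3) For $\gamma>1$, prompt arrivals are too rare for the beginning to give more than a constant factor.

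## 5 CONCLUSIONS

We have found one formula that governs both a polynomial-time algorithm and a low-degree lower bound for delayed block-diagonal data. It shows that an imperfect order can be worth much more when its beginning is available. Our constants are very large, and hardness is proved only for low-degree estimators. The exact constants remain open, as do the cases of unknown delays and unequal expected block sizes.

## REFERENCES

N. Ailon, Y. Chen, and H. Xu. Iterative and active graph clustering using trace norm minimization without cluster size constraints. *JMLR*, 16, 2015.

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review.

J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. In *NeurIPS*, 2016.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

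Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 17, 2016.

B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Y. Dekel, O. Gurel-Gurevich, and Y. Peres. Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 23, 2014.

Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15, 2015.

B. Hajek, Y. Wu, and J. Xu. Submatrix localization via message passing. *JMLR*, 18, 2018.

V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325, 2014.

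S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 57, 2011.

F. McSherry. Spectral partitioning of random graphs. In *FOCS*, 2001.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.

Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

## 6 APPENDIX

### A Proof of Theorem 3.1

In the full recording, we analyze stage $k$ with the true blocks $B_1,\dots,B_{k-1}$ removed. If all these idealized stages succeed, the actual run coincides with them by induction. We therefore never condition on the success of an earlier stage.

We use $O(N^4)$ tail bounds in total. Each fails with probability at most $N^{-10}$, which we indicate by "w.h.p." Since $s_g\ge n/(4\Lambda)\ge C_0L/4$, any bound $O(e^{-cs_g})$ with an absolute $c>0$ is of this kind. By (1) and the Chernoff and Hoeffding inequalities, the following also hold w.h.p.

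- At most $2N$ samples are recorded.
- Each of $B_1,\dots,B_{K+q-1}$, counted with its unrecorded samples, has size within $\eta n$ of $n$ and mean timestamp within $1/4$ of the expected timestamp of its samples.

**Lemma A.1.** The layers have the following properties.

1) W.h.p., $|U_g|\le2m_g$, $|U_g\cap B|\ge3s_g/4$, and every block has at most $3s_g$ samples in $U_g$.

2) If $a_g\le CL/4$, then $\sum_{j=g}^Gb_j\ge a_ge^{-4a_g/C}$.

*Proof.* 1) Extend $f$ by zero outside $[0,q)$. Extend $\nu$ by $1$, except that $\nu(t)=0$ for $t<0$ in the full recording. Let $\tau$ be the minimum of $f/\nu$ on $J_g$. Then $f-\tau\nu$ is nonnegative on $J_g$ and nonpositive elsewhere, so
$$\int_{J_g-i}(f-\tau\nu)\le\int_{J_g}(f-\tau\nu)\qquad\text{for every integer }i.$$
If $B_{k+i}$ is active, then $\int_{J_g-i}\nu\le\int_{J_g}\nu$. Indeed, either $\nu$ is constant, or $i\ge0$ and $\nu$ is nondecreasing. Hence the expected number of samples of $B_{k+i}$ in $J_g$ is
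$$n\int_{J_g-i}f\le n\int_{J_g}f=2s_g.$$
All the counts are Poisson and $m_g\ge s_g$, so Chernoff's inequality gives the claim.

2) On layer $j+1$, the ratio $f/\nu$ is at most its $\nu$-weighted average on layer $j$, which is $s_j/m_j$. Since $a_{j+1}=2a_j$,
$$\lambda\Psi(x)=\lambda\int f\min\{1,e^xf/\nu\}\le2a_g+2e^x\sum_{j=g}^{G}b_j.$$
Take $x=4a_g/C\in[1,L]$. By (3), the left side is at least $Cx=4a_g$. □

**Lemma A.2.** Some spectral layer has $a_g>CL/8$.

*Proof.* Suppose not. Let $g-1$ be the last spectral layer, or let $g=1$ if there is none. Then $g\le G$, because $a_G=\lambda/2>CL/8$. Also $a_g\le CL/4$.

For $j\ge g$ we have $x_{j+1}=x_j+r_j$ and $r_j<\Gamma$. The inequality $1-e^{-y}\ge y/(1+y)$ gives
$$e^{-x_j/512}-e^{-x_{j+1}/512}\ge\frac{r_je^{-x_j/512}}{512+\Gamma}=\frac{b_j}{C_1},\qquad C_1=\frac{512+\Gamma}{\kappa}.$$
Summing over $j$ and applying Lemma A.1, we get
$$a_ge^{-4a_g/C}\le C_1e^{-x_g/512}.$$
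If $g=1$, this implies $C\le4e^2C_1$. If $g>1$, then $x_g\ge a_{g-1}/4=a_g/8$, so for $C\ge2^{14}$ it implies $C/4\le a_g\le C_1$. Both conclusions are false for large $C$. □

From now on we condition on labels and timestamps satisfying the events above.

**Lemma A.3.** Let $s\ge s_1$, and let $V$ be a set with $|V|\le\mu^2s^2/\Gamma$ that is independent of the entries of $Z_2,Z_3$ inside a layer containing it. In polynomial time one can list at most $\mu^2s$ subsets of $V$. If $B'=B\cap V$ satisfies $s/3\le|B'|\le3s$, then w.h.p. some listed set $T$ has $|T\triangle B'|\le s/12$.

*Proof.* Restrict all matrices to $V$, and let $m=|V|$. Let $P$ project onto the eigenvectors of $Y_2$ with eigenvalues at least $\mu s/6$. For $v\in V$ put
$$S_v=\{u:(PY_3)_{uv}\ge\mu/2\}.$$
Call $v$ *popular* if at least $s/6$ samples $v'$ have $|S_v\triangle S_{v'}|\le s/30$. List a maximal family of sets $S_v$, with $v$ popular, whose pairwise symmetric differences exceed $s/15$. The witnesses $v'$ of different listed sets are disjoint. Thus the list has at most $6m/s\le\mu^2s$ members.

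Now assume $s/3\le|B'|\le3s$. W.h.p.,
$$\|Z_2\|\le3\sqrt m\le3\mu s/\sqrt\Gamma\le\mu s/12.$$
The matrix $X$ is positive semidefinite with trace $m$, so Weyl's inequality gives $\operatorname{rank}P\le12m/s$. Moreover, $(Y_2-\mu|B'|I)\mathbf 1_{B'}=Z_2\mathbf 1_{B'}$, and the eigenvalues of $Y_2-\mu|B'|I$ on the range of $I-P$ are at most $-\mu s/6$. Therefore
$$\|(I-P)\mathbf 1_{B'}\|^2\le\frac{36\|Z_2\|^2|B'|}{\mu^2s^2}\le\frac{972s}{\Gamma}.$$

Let $Q^2=\sum_{v\in B'}\|PZ_3e_v\|^2$, where $e_v$ is a coordinate vector. Since $m\ge s/3$,
$$\mathbb E[Q^2\mid P]\le(\operatorname{rank}P+1)|B'|\le45m.$$
As $Q$ is $1$-Lipschitz in $Z_3$, w.h.p. $Q^2\le(\sqrt{45}+1)^2m\le60m$. For $v\in B'$ we have $Y_3e_v=\mu\mathbf 1_{B'}+Z_3e_v$. Hence
$$\sum_{v\in B'}|S_v\triangle B'|\le4\sum_{v\in B'}\Big\|\frac{PY_3e_v}{\mu}-\mathbf 1_{B'}\Big\|^2\le8\Big(3s\cdot\frac{972s}{\Gamma}+\frac{60s^2}{\Gamma}\Big)\le\frac{s^2}{360}.$$
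So at least $s/6$ samples $v\in B'$ have $|S_v\triangle B'|\le s/60$, and each of them is popular. By maximality, some listed set is within $s/15+s/60=s/12$ of $B'$. □

**Lemma A.4.** W.h.p., some branch of stage $k$ survives and satisfies
$$|T_g|\le M_g,\qquad|T_g\cap B|\ge s_g/4\qquad(g\le g^*). \tag{6}$$
At its spectral layers, also $|T_g\setminus B|\le s_g/12$.

*Proof.* At each spectral layer, follow the first listed set that satisfies the conclusion of Lemma A.3. Assume (6) for the layers before $g$. By (4), the current vector $\theta\ge0$ satisfies
$$\|\theta\|_2^2\le x_g,\qquad\mu\sum_{u\in B}\theta_u\ge\frac{x_g}4,\qquad\mu\|\theta\|_1\le\sum_{j<g}a_j\le a_g. \tag{7}$$
It depends only on matrix entries with both indices in earlier layers. Given these entries, the scores $(Y_1\theta)_v$, $v\in U_g$, are independent Gaussians with variance at most $x_g$ and mean $\mu\sum_{u:z_u=z_v}\theta_u$.

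Each sample of $B\cap U_g$ enters $V_g$ with probability at least $1/2$. Thus w.h.p. $|V_g\cap B|\ge s_g/3$.

We next bound $|V_g|$. If $x_g\le144\Gamma$, then $r_g\le b_g/12$, and so $|V_g|\le2m_g\le a_gs_g/r_g$.

Suppose instead that $x_g>144\Gamma$. By (7), at most $16a_g/x_g$ blocks have mean score above $x_g/16$. By Lemma A.1, they contribute at most $48a_gs_g/x_g$ samples. Every other sample enters $V_g$ with probability at most $e^{-x_g/512}$. By Chernoff's inequality, w.h.p.
$$|V_g|\le\frac{48a_gs_g}{x_g}+4m_ge^{-x_g/512}+s_g\le a_gs_g\Big(\frac1{3\Gamma}+\frac1{3r_g}+\frac1{a_g}\Big)\le\frac{a_gs_g}{\min\{\Gamma,r_g\}},$$
where we used $a_g\ge C/4\ge3\Gamma$.

In both cases the branch survives. If $g$ is not spectral, (6) follows at once. If $g$ is spectral, Lemma A.3 applies, because the entries of $Y_2,Y_3$ inside $U_g$ have not yet been used in this stage. It gives $|T_g\triangle(V_g\cap B)|\le s_g/12$, which implies all three bounds. □

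**Lemma A.5.** Suppose that $n\mu^2\ge CL$ and $\mu^2s\ge CL/8$. Apply completion to a list of at most $N^2$ sets that is independent of $Z_4,Z_5$. W.h.p., every accepted set equals $B$. Moreover, $B$ is accepted if the list contains a set $T$ with
$$|T|\le4s,\qquad|T\cap B|\ge s/4,\qquad|T\setminus B|\le s/12.$$

*Proof.* For such a set $T$, the score $(Y_4\mathbf 1_T)_v$ has variance at most $8s$. Its mean is at least $\mu s/4$ on $B$ and at most $\mu s/12$ elsewhere. Thus w.h.p. it produces $S=B$.

For every candidate $S$ that passes the size test, the noise in $(Y_5\mathbf 1_S)_v/|S|$ has variance at most $4/n$. W.h.p. all these noise terms are at most $\mu/8$ in absolute value. Then $B$ passes all three tests.

Conversely, let $S$ be accepted. Every $v\in S$ shares its label with at least $5/8$ of $S$, so $S$ lies in a single block $B_i$. An active sample of $B_i\setminus S$ would score at least $7\mu/8$, so there is none. The set $S$ misses at most a fraction $2\eta$ of $B_i$. Their mean timestamps therefore differ by at most $2\eta q=1/50$. The timestamp test gives $|i-k|\le1/2+1/4+1/50<1$, so $S=B$. □

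*Proof of part 1.* Correctness follows from Lemmas A.2, A.4 and A.5, once we bound the number of branches. Every spectral layer before $g^*$ has $a_g\le CL/8$, and there are at most $\log_2L$ such layers. The number of branches is therefore at most
$$(CL)^{\log_2L}\,\lambda\le N^2$$
for large $C_0$. This also proves the polynomial running time.

*Proof of part 2.* After cloning, $n\mu^2\ge CL$. Keep all recorded samples active, and let $m=\lceil0.95n\rceil$. For each $m$-set $T$, the variable $\mathbf 1_T^\top Z_1\mathbf 1_T$ has law $\mathcal N(0,2m^2)$. All these variables are at most $0.1\mu m^2$ in absolute value, except with probability
$$2(2N)^me^{-\mu^2m^2/400}\le N^{-10}.$$

Call an $m$-set *dense* if $\mathbf 1_T^\top Y_1\mathbf 1_T\ge0.9\mu m^2$. Every target contains a dense set. Every dense set has $\sum_i|T\cap B_i|^2\ge0.8m^2$, so one dominant block supplies at least $0.8m$ of its samples. Two dense sets with the same dominant block share at least $1.6m-1.01n>m/2$ samples. Two with different dominant blocks share at most $0.4m$.

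A maximal family of dense sets with pairwise intersections at most $m/2$ thus has at most $K+q$ members, including one for each target. Apply Lemma A.5 to this family with $s=3m$. □

### B Proof of Theorem 3.2 and Corollary 3.2.1

As in Sohn & Wein (2025), we construct a dual certificate that depends on both the noise and the labels. We obtain it by resampling one label at a time.

**Step 1: two identities.** Let $H(M)=\mathbb E\,h(M+Z)$, a polynomial of degree at most $D$. For a multi-index $\alpha$ on unordered pairs, put $H_\alpha(z)=(\partial^\alpha H)(\mu X(z))$. The Hermite expansion in $Z$ gives
$$\mathbb E[h(Y)^2]=\sum_\alpha\frac{\mathbb E[H_\alpha(z)^2]}{\alpha!}. \tag{8}$$
Suppose that $z$ and $z'$ agree outside $u$, with $z_u=i$ and $z'_u=l$. Taylor's formula gives
$$H_\alpha(z)=\sum_{d}H_{\alpha+d}(z')\prod_{w:d_w>0}\frac{\big(\mu(\mathbf 1[z_w=i]-\mathbf 1[z_w=l])\big)^{d_w}}{d_w!}, \tag{9}$$
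where $d=(d_w)_{w\ne u}$ ranges over the multi-indices on the pairs $\{u,w\}$.

**Step 2: the expansion.** A *state* consists of:

- disjoint sets $A$ and $S$ of pending and settled samples;
- labels $\ell$ on $A\cup S$;
- a multi-index $\beta$ on ordered pairs, with $|\beta|\le D$;
- a real coefficient $c$.

Let $\bar\beta$ be $\beta$ with directions forgotten, and let $p(S)=\prod_{u\in S}p_u(\ell_u)$. The *value* of the state is
$$c\,p(S)\,\mathbb E[H_{\bar\beta}(z)\mid z=\ell\text{ on }A\cup S].$$
Here conditioning means fixing these coordinates and averaging over the others. The initial state has $A=\{r\}$, $\ell_r=k$, $S=\emptyset$, $\beta=0$ and $c=1$. Its value is $\mathbb E[h(Y)\mid z_r=k]$.

If $A\ne\emptyset$, take its first element $u$ and write $i=\ell_u$. A child of the state is obtained as follows.

1) Choose a label $l$, reset $\ell_u=l$, and move $u$ to $S$.

2) Choose integers $\beta_{uw}\ge0$ for $w\ne u$, keeping $|\beta|\le D$.

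3) For each $w\notin A\cup S$ with $\beta_{uw}>0$, choose $\ell_w\in\{i,l\}$. If $p_w(\ell_w)\ge e^{-x}$, put $w$ in $S$. Otherwise put $w$ in $A$ and multiply $c$ by $p_w(\ell_w)$.

4) Multiply $c$ by the product in (9), evaluated at $d_w=\beta_{uw}$ and $z_w=\ell_w$.

The value of a state is the sum of the values of its children. To see this, average (9) over $l\sim p_u$. Terms with $|\beta|>D$ vanish. For each new sample $w$, the product vanishes unless $z_w\in\{i,l\}$. Conditioning on $z_w$ supplies the factor $p_w(\ell_w)$, which operation 3 places either in $p(S)$ or in $c$.

Each sample is processed at most once along a branch, so the tree of states is finite. Its leaves have $A=\emptyset$. Consequently,
$$\mathbb E[h(Y)\mid z_r=k]=\sum_\alpha\mathbb E[H_\alpha\Phi_\alpha],\qquad\Phi_\alpha(z)=\sum_{\text{leaves}:\,\bar\beta=\alpha}c\,\mathbf 1[z=\ell\text{ on }S]. \tag{10}$$

**Step 3: a nonincreasing potential.** Give a state the potential
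$$4^{|\beta|}\,\beta!\,c^2\,p(S)\,e^{x|A|}.$$
Fix a state and the choice of $l$, and sum the potentials of the resulting children. Dropping the restriction on $|\beta|$, we bound this sum by the parent's potential times the following factors.

- Moving $u$ contributes $p_u(l)e^{-x}$.
- Each other sample already in $A\cup S$ contributes at most $\sum_{d\ge0}(4\mu^2)^d/d!=e^{4\mu^2}$. There are at most $D$ of them, since every member of $A\cup S$ except $r$ entered through an edge of $\beta$.
- Each remaining sample $w$ contributes at most $1+(e^{4\mu^2}-1)\big(\psi(p_w(i))+\psi(p_w(l))\big)$. Indeed, a new settled sample brings the factor $p_w(\ell_w)$ and a new pending sample brings $e^xp_w(\ell_w)^2$. In each case the factor equals $\psi(p_w(\ell_w))$.

By (5), the product of these factors is at most $p_u(l)$. Summing over $l$ shows that the total potential never increases. The initial potential is $e^x$, so
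$$\sum_{\rm leaves}4^{|\beta|}\,\beta!\,c^2\,p(S)\le e^x. \tag{11}$$

**Step 4: conclusion.** Fix $z$ and $\beta$, and consider the leaves with this $\beta$ and with $z=\ell$ on $S$. Along their branches, $z$ determines operation 1 and $\beta$ determines operation 2. Operation 3 involves at most $|\beta|$ binary choices in total. There are thus at most $2^{|\beta|}$ such leaves.

Also, $\sum_{\beta:\bar\beta=\alpha}1/\beta!=2^{|\alpha|}/\alpha!$. The Cauchy–Schwarz inequality with weights $\beta!$ therefore gives
$$\alpha!\,\Phi_\alpha(z)^2\le4^{|\alpha|}\sum_{\text{leaves}:\,\bar\beta=\alpha}\beta!\,c^2\,\mathbf 1[z=\ell\text{ on }S].$$
Taking expectations and using (11), we get $\sum_\alpha\alpha!\,\mathbb E[\Phi_\alpha^2]\le e^x$. Cauchy–Schwarz in (10), together with (8), proves the theorem. □

*Proof of Corollary 3.2.1.* Scale so that $\sigma=1$, and let $x$ attain the maximum in (3). The samples form a marked Poisson process, so their labels are independent given the timestamps. A recorded slot $t$ has $nF_{t-1}$ samples in expectation, and each has label $k$ with probability $p_u(k)=f_{t-k}/F_{t-1}$. Hence, for every $k\ge1$,
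$$\mathbb E\sum_u\psi(p_u(k))=n\sum_{j:\text{ slot }k+j\text{ is recorded}}f_j\min\Big\{1,\frac{e^xf_j}{F_{k+j-1}}\Big\}\le n\Psi(x).$$
In the full recording we used $F_{k+j-1}\ge F_j$. In the clipped recording all the denominators equal $1$.

These are Poisson sums with terms in $[0,1]$, and $n\Psi(x)\ge n/q$. By Chernoff's inequality and (1), with probability at least $1-1/N$,
$$\sum_u\psi(p_u(k))\le2n\Psi(x)\ \text{ for all }k,\qquad\sum_up_u(k)\ge n-\frac nq\ \text{ for all targets}.$$
Fix such timestamps. We have $4\mu^2D\le1/2\le x/2$, and therefore $e^{4\mu^2}-1\le8\mu^2$. The second term of (5) is then at most $32\lambda\Psi(x)\le x/2$. So Theorem 3.2 applies. Writing $p=p_u(k)$,
$$\mathbb E(h_u-\mathbf 1[z_u=k])^2\ge\mathbb Eh_u^2-2pe^{x/2}\sqrt{\mathbb Eh_u^2}+p\ge p-e^xp^2.$$
The error is also nonnegative, so it is at least $p-\psi(p)$. Summing over $u$ gives at least $n-n/q-2n\Psi(x)$. Finally, $\Psi(x)=x/\Lambda\le L/\Lambda$ and $1/q\le L/\Lambda$. □

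### C Proof of Theorem 4.1

The first inequality follows from $\Psi_{\rm clip}\le\Psi_{\rm full}$. For $0<\varepsilon\le1$, the indices with $F_j\le\varepsilon$ have total $f$-mass at most $\varepsilon$. Treating them separately gives
$$\Psi_{\rm full}\le\varepsilon+\Psi_{\rm clip}/\varepsilon.$$
Take $\varepsilon=\sqrt{\Psi_{\rm clip}}$. For $x\ge1$ we obtain
$$\frac{x}{\Psi_{\rm clip}(x)}\le4\Big(\frac{x}{\Psi_{\rm full}(x)}\Big)^2,$$
which proves the second inequality.

For the table, note that the indices with $f_j<1/(2q)$ have total mass at most $1/2$. Thus $x/\Psi(x)\le2L$ whenever $e^x\ge2q$ and $x\le L$. Since $\Lambda\ge L$, it remains to consider $1\le x\le\ln(2q)$.

We have $f_{j-1}\asymp q^{-\gamma}j^{\gamma-1}$ and $f_{j-1}/F_{j-1}\asymp1/j$. Therefore
$$\Psi_{\rm full}(x)\asymp q^{-\gamma}\sum_{j=1}^qj^{\gamma-1}\min\{1,e^x/j\}\asymp\begin{cases}(e^x/q)^\gamma,&\gamma<1,\\(e^x/q)\ln(4q/e^x),&\gamma=1,\\e^x/q,&\gamma>1.\end{cases}$$
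In each case $x/\Psi_{\rm full}(x)\lesssim1/\Psi_{\rm full}(1)$. For $\gamma=1$ this uses $\ln(4q)/\ln(4q/e^x)\le1+x/\ln2$. The first column of Table 1 follows.

For the second column, let $R=\sum_jf_j^2$. Then
$$\Psi_{\rm clip}(1)\le eR,\qquad\Psi_{\rm clip}(x)\ge R\min\Big\{e^x,\frac1{\max_jf_j}\Big\}.$$
Since $1/\max_jf_j\asymp q^{\min\{\gamma,1\}}\gtrsim\ln(2q)\ge x$, we have $\Lambda_{\rm clip}\asymp L+1/R$. Finally,
$$R\asymp q^{-2\gamma}\sum_{j=1}^qj^{2\gamma-2},$$
which is of order $q^{-2\gamma}$, $(\ln q)/q$ or $1/q$ according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. □
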